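# The Price of the Ladder: A Sharp Threshold for Augmentation Overlap in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmentation overlap theory of contrastive learning gives downstream guarantees once the samples of each class are chained together by shared views. Its estimate of the connectivity threshold holds the input dimension fixed, although for images the dimension far exceeds the logarithm of the sample size. In this paper, we determine the threshold in every dimension. For $N$ samples from a cap of $\mathbb S^d$, the augmentation graph becomes connected exactly when its last isolated sample disappears, with high probability and uniformly in $d\ge2$. At that moment an average sample overlaps with about
$$\Big(1-\frac1d\Big)\Big(1+\sqrt{1-N^{-2/d}}\Big)\log N$$
others. We also prove a lower bound for all class distributions with the same maximal density: asymptotically, none saves more than a factor of two in sample size, and none saves anything when $d\gg\log N$.

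## 1 Introduction

Contrastive learning aligns augmented views of single images, yet it often clusters whole classes. Wang et al. (2022) explain this through *augmentation overlap*. Two samples that share a view receive the same feature from a perfectly aligned encoder, so a class collapses to a point if its augmentation graph is connected.

The reach of this explanation depends on how hard connectivity is to obtain. Wang et al. study the question in a model where a class is spread uniformly around a center on $\mathbb S^d$ and the views of a sample fill a disk of radius $r$. They invoke a theorem of Penrose (1999), and conclude that more data lowers the required strength while higher dimension raises it exponentially.

However, Penrose's theorem fixes $d$. When $d$ grows, almost all of a class lies near its boundary, the curvature of the boundary matters, and deep samples become hubs. We give a theory that covers all dimensions at once and shows how far the connectivity requirement can be lowered. In summary:

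- We prove a lower bound on the strength needed for connectivity that holds for every class distribution of bounded density (Theorem 4.1).
- For caps, we find the exact threshold, its limit law and the obstruction that determines it (Theorem 4.2). Caps meet the lower bound within a factor of two in sample size.
- We compute the required strength, and show that in high dimension a connected graph can have exponentially few shared views (Section 5).

## 2 Related Work

**Augmentation Graphs.** HaoChen et al. (2021) and Wang et al. (2022) derive downstream guarantees from the connectivity of augmentation graphs. Zhang et al. (2025) extend the latter work. Saunshi et al. (2022) show that such guarantees are vacuous when the views of different samples are nearly disjoint. Our discussion of Corollary 5.2 uses their mechanism.

**Connectivity in Fixed Dimension.** Penrose (1997) showed that isolated points determine connectivity in the square. Penrose (1999) found the constant $2(1-1/d)$ for smooth Euclidean domains. Penrose and Yang (2024) proved the hitting-time theorem and the limit law for those domains. Our treatment of bounded $d$ adapts their methods to caps. The new part of Theorem 4.2 is the case of unbounded $d$.

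**Connectivity in Growing Dimension.** The closest result is that of Hu (2026), who proves dimension-uniform connectivity laws and hitting times on the *whole* sphere. There every point has the same expected degree, and the critical degree is asymptotic to $\log N$. A class occupies only part of the sphere, and its boundary changes the leading constant. Results for inhomogeneous random graphs (Devroye and Fraiman, 2014) use a fixed kernel and do not cover this setting. To our knowledge, neither Theorem 4.1 nor the threshold for a cap of growing dimension was known.

## 3 Limitations of the Fixed-Dimension Analysis

We first set up the model. Fix $\theta_0<\pi/2$. Let $\Omega\subset\mathbb S^d$ be a cap of angular radius $\theta\in(0,\theta_0]$, with area $S$ and uniform probability measure $\mu$.

**Augmentation Graph.** Draw $N$ independent samples from a class. The views of a sample form the disk of geodesic radius $r$ around it. Two samples are adjacent if they share a view, that is, if their distance is at most $\rho=2r$. Let $\rho_{\rm con}$ be the least $\rho$ at which the graph is connected, and $\rho_{\rm iso}$ the least at which no sample is isolated.

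**Overlap Probabilities.** For the cap, write
$$B_\rho(x)=\{y\in\Omega:\operatorname{dist}(x,y)\le\rho\},\qquad p_\rho(x)=\mu(B_\rho(x)),$$
$$\bar p(\rho)=\int p_\rho\,d\mu,\qquad I_N(\rho)=N\int e^{-Np_\rho}\,d\mu .$$
Thus $N\bar p$ is asymptotically the mean degree, and $I_N$ is the mean number of isolated points in a Poisson sample.

Theorem D.2 of Wang et al. (2022) states that the $d$-th power of the critical strength has order $(\log N)/N^2$. The theorem of Penrose that it quotes has $N$ in place of $N^2$. Even after this correction, the formula treats the boundary of the class as flat at scale $r$. This fails unless $d\ll\log N$, because otherwise $r$ is comparable to $\theta$. Indeed, when $d\gg\log N$, a sample at the center would be adjacent to the whole class at the threshold.

## 4 A Connectivity Theory for Every Dimension

All limits below are as $N\to\infty$, **uniformly in $d\ge2$ and $\theta\le\theta_0$**. We write w.h.p. for "with probability tending to one". Proofs are in Appendix A.

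### 4.1 A Lower Bound for Every Class

One might hope that a class of some other shape is much easier to connect. Without a density bound this is true, since a small concentrated set of hubs can join all the samples. A density bound rules it out.

**Theorem 4.1 (Lower Bound for General Classes).** *Fix $\varepsilon\in(0,1)$. Let $\nu$ be any distribution on $\mathbb S^d$ with density at most $1/S$. If*
$$N\bar p(\rho)\le(1-\varepsilon)\log N,$$
*then w.h.p., uniformly in $\nu$, the augmentation graph of $N$ samples from $\nu$ has at least $N^{\varepsilon/3}$ isolated vertices.*

Here $\bar p$ is computed for the cap of area $S$. The distribution $\nu$ needs no convexity or smoothness and may depend on $N$.

### 4.2 The Exact Threshold for Caps

Define
$$\kappa(N,d)=\Big(1-\frac1d\Big)\Big(1+\sqrt{1-N^{-2/d}}\Big)<2 .$$

**Theorem 4.2 (Sharp Threshold).** *For $N$ samples from the cap:*

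*(a) $\rho_{\rm con}=\rho_{\rm iso}$ w.h.p.;*

*(b) $I_N(\rho_{\rm con})$ converges in law to a standard exponential variable;*

*(c) $N\bar p(\rho_{\rm con})/\log N-\kappa(N,d)\to0$ in probability.*

By part (a), nearest-neighbor distances alone decide intra-class connectivity in this model, whatever the dimension.

The two factors of $\kappa$ have different sources. The last isolated sample disappears when a boundary point has expected degree $(1-1/d)\log N$. The second factor is the ratio of the mean degree to this boundary degree.

Discretization, the usual tool in fixed dimension, loses factors exponential in $d$. We instead use rearrangement and rotational symmetry to show that few points have nearly the same neighborhood. An expansion inequality then shows that every component with an edge grows large, and a few extra samples join the large components.

The two theorems together limit what any change of class shape can gain.

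**Corollary 4.3 (Near-Optimality of Caps).** *Fix $\varepsilon>0$. Suppose that $N$ samples from some distribution of density at most $1/S$ give a connected graph with probability at least $1/2$. Then, at the same strength, $\lceil(\kappa(N,d)+\varepsilon)N\rceil$ samples from the cap give a connected graph w.h.p.*

## 5 Quantifying the Required Augmentation Strength

The critical amount of overlap first rises and then falls with the dimension.

| Regime | Critical mean degree divided by $\log N$ |
|---|---|
| $d$ fixed | $2(1-1/d)$ |
| $1\ll d\ll\log N$ | $2$ |
| $d\sim\alpha\log N$ | $1+\sqrt{1-e^{-2/\alpha}}$ |
| $d\gg\log N$ | $1$ |

The first row is Penrose's constant and the last is that of Erdős–Rényi graphs. We can also express the threshold as a strength $r_{\rm con}=\rho_{\rm con}/2$.

**Corollary 5.1 (Critical Strength).** *If $d\to\infty$ at any rate, then*
$$\frac{\sin^2 r_{\rm con}}{\sin^2\theta}=(1+o_{\mathbb P}(1))\,\frac{1-\sqrt{1-(\log N/N)^{2/d}}}{2}.$$

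Thus the strength does not grow exponentially with $d$. It saturates at $\arcsin(\sin\theta/\sqrt2)$, and lowering it by a constant factor takes exponentially many samples.

Connectivity also requires very little actual overlap. Call a view *shared* if it lies in the disks of two different samples.

**Corollary 5.2 (Connectivity with Few Shared Views).** *Let $d\gg\log\log N$, and choose $r$ with $N\bar p(2r)=3\log N$. Then w.h.p. the graph is connected, while a random view of a random sample is shared with probability at most $2^{-d/3}$.*

In this situation an encoder may give the unshared views of each sample an arbitrary code. It then aligns all but a $2^{1-d/3}$ fraction of positive pairs, yet its intra-class variance can be $1-o(1)$. So the variance bound of Wang et al. (2022, Proposition 4.7) does not survive even an exponentially small fraction of misaligned pairs.

## 6 Conclusion

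We have determined when the random augmentation graph becomes connected, in every dimension. No class with the same density bound improves on a cap by more than the factor $\kappa+o(1)$ in sample size, and this factor tends to one when $d\gg\log N$. Whether caps are asymptotically optimal in all the other regimes remains open. We have not treated caps that approach a hemisphere.

## A Omitted Proofs

### A.1 Preliminaries

To prove uniform statements, it suffices to treat sequences along which either $d$ is constant or $d\to\infty$. Constants $c,C$ may depend on $\theta_0$, and on $d$ only when $d$ is constant. We usually drop the subscript $\rho$.

A point $x\in\Omega$ has polar angle $\theta_x$, *depth* $\theta-\theta_x$ and direction $u_x\in\mathbb S^{d-1}$. Let $\Omega_m$ be the concentric cap with $\mu(\Omega_m)=m$, and let $\vartheta_m$ be its radius. Write $\mathcal E(A,A')$ for the $\mu\otimes\mu$ measure of the adjacent pairs in $A\times A'$. Besides the Mecke formula for Poisson processes, we use three published results.

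**Rearrangement** (Baernstein and Taylor, 1976). For $g_1,g_2\ge0$ on $\mathbb S^d$, the integral $\iint g_1(x)g_2(y)\mathbf 1\{\operatorname{dist}(x,y)\le\rho\}$ does not decrease under symmetric decreasing rearrangement of both functions. If $g_i\le1/S$ and $\int g_i=m_i\le1$, moving mass inward then bounds it by $\mathcal E(\Omega_{m_1},\Omega_{m_2})$.

**Brunn–Minkowski** (Cordero-Erausquin et al., 2001). Let $A,A'\subset\Omega$ be nonempty and compact. The points a fraction $\tau$ along geodesics from $A$ to $A'$ form a set of mass at least $\big((1-\tau)\mu(A)^{1/d}+\tau\mu(A')^{1/d}\big)^d$.

**Poisson approximation** (Penrose, 2018, Theorem 3.1). Let $Y$ count the points selected by some rule from a Poisson process of intensity $n\mu$. Let $\pi(x)$ be the probability that an added point $x$ is selected. Suppose $Y_x$ is coupled to $Y$ and has the law of the number of other selected points given this event. Then
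$$d_{\rm TV}(Y,\operatorname{Poi}(\mathbb EY))\le n\int\pi(x)\,\mathbb E|Y-Y_x|\,d\mu(x).$$

We next record some elementary geometry. The law of cosines reads
$$\sin^2\tfrac{\operatorname{dist}(x,y)}2=\sin^2\tfrac{\theta_x-\theta_y}2+\tfrac14\sin\theta_x\sin\theta_y\|u_x-u_y\|^2.\tag{1}$$
The intersection of two caps shrinks as their centers separate. Hence $p(x)$ increases with depth, and its minimum $p_*$ is attained on the boundary. Since $\Omega$ is convex and $\sin\ell/\ell$ decreases, polar coordinates give, for $t\ge1$ and $h\ge0$,
$$p_{t\rho}(x)\le t^dp_\rho(x),\qquad p(z)\le e^{dh/\rho}p(y)\ \text{ if }\theta_z\ge\theta_y-h.\tag{2}$$
The area of a cap of radius $\vartheta$ is proportional to $\sin^d\vartheta\int_0^1t^{d-1}(1-t^2\sin^2\vartheta)^{-1/2}dt$. Therefore
$$m\le(\sin\vartheta_m/\sin\theta)^d\le m/\cos\theta_0,\tag{3}$$
and the middle term tends to $m$ when $m$ is fixed and $d\to\infty$. By (3), the points of depth at most $h$ have mass at least $1-e^{-dh\cot\theta}$. From this, (2) and (3), for $p_*<1$ and $\delta\le1$,
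$$c\,p_*^{1/d}\le\rho/\theta\le2p_*^{1/d},\qquad \mu\{\text{depth}\le\delta\rho/d\}\ge c\delta p_*^{1/d}.\tag{4}$$

Move a distance $\ell$ from $y$ in a unit direction $\xi$ with inward component $\xi_1$. The endpoint $z$ satisfies
$$\cos\theta_z-\cos\theta_y=\sin\theta_y\sin\ell\,\big(\xi_1-\cot\theta_y\tan\tfrac\ell2\big).\tag{5}$$
Let $H(a)=\mathbb P(\xi_1\ge a)$ for uniform $\xi\in\mathbb S^{d-1}$. For $y\in\partial\Omega_m$, define $w(m)$ by
$$p_*w(m)=\mu(B(y)\cap\Omega_m)=\frac{|\mathbb S^{d-1}|}{S}\int_0^\rho\sin^{d-1}\ell\;H\big(\cot\vartheta_m\tan\tfrac\ell2\big)\,d\ell.\tag{6}$$
The function $w$ is nondecreasing and $w(1)=1$. Rearrangement, followed by conditioning on the outer point of a pair, gives
$$\mathcal E(A,A)\le\mathcal E(\Omega_m,\Omega_m)=2p_*\int_0^mw,\qquad m=\mu(A).\tag{7}$$
In particular $p_*\le\bar p\le2p_*$.

### A.2 The Degree Distribution

Define $\varphi\in[0,\pi]$ by $\sin(\rho/2)=\sin\theta\sin(\varphi/2)$.

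**Lemma A.1.** *Suppose $p_*\to0$. Then*
$$\bar p/p_*=1+\sqrt{1-p_*^{2/d}}+o(1),\qquad\int p^2\,d\mu\le p_*^{2-o(1)}.\tag{8}$$
*If $d\to\infty$, then also:*

*(i) $\varphi\le\pi/2+o(1)$ and $\sin\varphi\sim p_*^{1/d}$;*

*(ii) $w(m)-m^{\tan^2(\varphi/2)}\to0$ for each fixed $m\in(0,1]$;*

*(iii) $w(m)\to0$ whenever $m\to0$ and $m\le e^{o(d)}p_*$.*

*Proof.* For constant $d$ we have $\rho/\theta\to0$. A full disk of radius $\rho$ then has mass $(2+o(1))p_*$, and (8) follows. Now let $d\to\infty$.

(i) For a boundary point $x$ and $y\sim\mu$, we have $\theta_y/\theta\to1$ and $u_x\cdot u_y\to0$ in probability. If $\varphi\ge\pi/2+c$, then (1) would give $p_*\to1$. This proves the first claim.

Substitute $\sin(\ell/2)=\sin\theta\sin(\psi/2)$ in (6), and put $a=\cot\theta\tan(\ell/2)$. Direct calculation gives
$$\sin\ell\,\sqrt{1-a^2}=\sin\theta\sin\psi,\qquad\frac{a^2}{1-a^2}=\cos^2\theta\tan^2\frac\psi2.$$
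In particular $a^2\le1/2+o(1)$. The density of $\xi_1$ is proportional to $(1-t^2)^{(d-3)/2}$. The usual Mills ratio bounds therefore give, uniformly on $[0,0.9]$,
$$H(a)=(1-a^2)^{d/2}e^{o(d)},\qquad-\frac{H'(a)}{H(a)}=\frac{da}{1-a^2}+O(\sqrt d).\tag{9}$$
Hence $p_*=e^{o(d)}\int_0^\varphi\sin^{d-1}\psi\,d\psi=e^{o(d)}\sin^d\varphi$, proving (i). The same estimate shows that, for $m=1$ and any fixed $\gamma>0$, the range $\psi\le(1-\gamma)\varphi$ carries a vanishing fraction of (6).

(ii) The number $w(m)$ is the average of $H(a')/H(a)\in[0,1]$, weighted by the integrand for $m=1$, where $a'=a\cot\vartheta_m/\cot\theta$. By the limit stated after (3),
$$\frac{a'}a=1+\frac{\log(1/m)+o(1)}{d\cos^2\theta}.$$
By (9), $H(a')/H(a)=m^{\tan^2(\psi/2)}+o(1)$. The weight concentrates at $\psi\sim\varphi$, so (ii) follows. Now (7) gives $\bar p/p_*=2/(1+\tan^2(\varphi/2))+o(1)=1+\cos\varphi+o(1)$, which is the first part of (8).

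(iii) If $\varphi$ is bounded below, use (ii) and the monotonicity of $w$. If $\varphi\to0$, then (3) and (i) give $\vartheta_m\le(1+o(1))\rho$. For $\psi\ge\varphi/2$ we then have $a'\ge1/5$ and $a\to0$, so $H(a')/H(a)\to0$.

It remains to bound $\int p^2$. Let $\sigma$ be the probability that two uniform directions make an angle at most $\varphi$. A point of depth at most $\rho/d$, with direction within $\varphi$ of that of a boundary point $x$, lies within $\rho(1+1/d)$ of $x$. So (2) and (4) give $\sigma\le Cp_*^{1-1/d}$.

The chord $\|u_x-u_y\|$ has density proportional to $t^{d-2}(1-t^2/4)^{(d-3)/2}$. Multiplying a chord bound by $b\ge1$ thus multiplies its probability by at most $b^{d-1}$. By (1) and (3), random points of $\partial\Omega_m$ and $\partial\Omega_{m'}$ are adjacent with probability at most $\sigma/\sqrt{mm'}$. Hence $p\le2\sigma/\sqrt m$ on $\partial\Omega_m$, and
$$\int p^2d\mu\le\int_0^1\min(1,4\sigma^2/m)\,dm\le p_*^{2-o(1)}.\qquad\square$$

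### A.3 Proof of Theorem 4.1

By monotonicity, assume $N\bar p=(1-\varepsilon)\log N$. Let $q(x)$ be the $\nu$-mass of the disk of radius $\rho$ around $x$. For $t\ge0$, put $A=\{q>t\}$. Rearrangement gives
$$\int(q-t)_+\,d\nu=\int_A(q-t)\,d\nu\le\int_{\Omega_{\nu(A)}}(p-t)\,d\mu\le\int(p-t)_+\,d\mu.$$
Taking $t=0$ gives $\int q\,d\nu\le\bar p$. Integrating over $t$ and using (8) gives $\int q^2d\nu\le N^{-2+o(1)}$.

By Markov's inequality, $F=\{Nq\le(1-\varepsilon/2)\log N\}$ has $\nu(F)\ge\varepsilon/2$. For the samples $X_1,\dots,X_N$, set
$$Y=\sum_ie^{Nq(X_i)}\mathbf 1\{X_i\in F,\ X_i\text{ is isolated}\}.$$
Then $\mathbb EY\sim N\nu(F)$. Let $J(x,y)$ be the $\nu$-mass of the intersection of the disks around $x$ and $y$. We have
$$\mathbb EY^2\le(1+o(1))\Big(N^{2-\varepsilon/2}+N^2\iint_{F\times F}e^{NJ}\,d\nu\,d\nu\Big).$$
On $F\times F$, $e^{NJ}\le1+NJ\cdot N^{1-\varepsilon/2}$. Also $\iint J\,d\nu\,d\nu=\int q^2d\nu$. Thus $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2$, and $Y\ge\varepsilon N/4$ w.h.p. Each term of $Y$ is at most $N^{1-\varepsilon/2}$, which proves the theorem. $\square$

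### A.4 Geometry at the Threshold

In A.4 and A.5, assume $n\to\infty$ and $I:=I_n(\rho)\to\lambda\in(0,\infty)$. Put $\Lambda=np_*$ and $T=1000$.

**Lemma A.2.** *$\Lambda=(1-1/d+o(1))\log n$.*

*Proof.* Jensen's inequality and $p_*\le\bar p\le2p_*$ give $ne^{-2\Lambda}\le I\le ne^{-\Lambda}$, so $\Lambda\asymp\log n$. By (2) and (4), $I\ge c\delta n^{1-1/d}\exp(-e^\delta\Lambda)$ for each $\delta\in(0,1]$. This gives the lower bound.

For $d\to\infty$, the upper bound follows from $I\le ne^{-\Lambda}$. For constant $d$, points deeper than $\rho$ have $p\ge2p_*$, and the rest have mass $O(p_*^{1/d})$. So $I\le ne^{-2\Lambda}+n^{1-1/d+o(1)}e^{-\Lambda}$, which suffices because $d\ge2$. $\square$

Define the *core* of a set $U$ and the *twins* of a point $x$ by
$$D(U)=\{y:\mu(B(y)\setminus U)\le p_*/2\},$$
$$\mathrm{Tw}_t(x)=\{y:\theta_y\le\theta_x,\ g(x,y)\le t\},\qquad g(x,y)=\mu(B(y)\setminus B(x)).$$
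Let $Z=\{x:\cos^2\theta_x\ge\cos\rho\}$ if $d\to\infty$, and $Z=\varnothing$ otherwise. Put $G=\{x\notin Z:p(x)\le Tp_*\}$.

**Lemma A.3.** *(i) If $d\to\infty$, then $\mu(Z)=o(p_*)$, and $\mu(D(U))=o(p_*)$ uniformly over $\mu(U)\le Tp_*$.*

*(ii) For each $\eta>0$ there is $\delta>0$ such that, for large $n$,*
$$\mu(\mathrm{Tw}_t(x))\le\eta t\qquad(x\in G,\ t\le\delta p_*).$$
*If $d\to\infty$, we may take $\delta=1/2$.*

*Proof.* (i) Choose $D'\subset D(U)$ of mass $\min(\mu(D(U)),p_*)$. By (7) and Lemma A.1(iii),
$$\mu(D')p_*/2\le\mathcal E(D',U)\le\mathcal E(D'\cup U,D'\cup U)=o(p_*^2).$$
Next, two points of $Z$ are adjacent whenever $u_x\cdot u_y\ge0$. For $m=\min(\mu(Z),p_*)$, (7) gives $m^2/2\le2mp_*w(p_*)$. Hence $m=o(p_*)$.

(ii) *Growing dimension.* The pseudometric $\Delta(x,z)=\mu(B(x)\triangle B(z))$ is invariant under orthogonal maps that fix the center. For fixed $\theta_z$, it is nondecreasing in the angle between $u_x$ and $u_z$, because each latitude slices $B(x)$ and $B(z)$ in caps around these directions.

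Let $\bar x$ have the latitude of $x$ and direction $-u_x$. Adjacent points outside $Z$ have directions with positive inner product. So $B(x)\cap B(\bar x)\subset Z$, and $\Delta(x,\bar x)>p_*$.

Put $F_t=\{z:\Delta(x,z)\le t\}$, and let $k\ge1$ be an integer with $(2k+1)t\le p_*/2$. On a given latitude, let $z_\psi$ be the point at angle $\psi$ along a great circle of directions through $u_x$. If $z_\psi\in F_t$, then $z_0\in F_t$ and $\Delta(z_0,z_\psi)\le2t$. Rotation and the triangle inequality give $z_{k\psi}\in F_{p_*/2}$. The same holds for every smaller $\psi$.

We cannot have $z_{\pi/2}\in F_{p_*/2}$, since that point is equally far from $x$ and $\bar x$ in $\Delta$. Thus $k\psi<\pi/2$. In this range, multiplying the radius of a cap by $k$ multiplies its area by at least $k$. Integrating over latitudes gives
$$k\,\mu(F_t)\le\mu(F_{p_*/2})\le\mu(D(B(x)))=o(p_*).$$
Since $\mathrm{Tw}_t(x)\subset F_{2t}$, taking $k$ maximal proves the claim for $t\le p_*/12$. For $p_*/12<t\le p_*/2$, use $\mathrm{Tw}_t(x)\subset D(B(x))$.

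*Constant dimension.* Let $\theta_y\le\theta_x$ and $\psi=\operatorname{dist}(x,y)\le2\rho$. Let $\zeta$ be the direction from $y$ to $x$. Consider the directions $\xi$ at $y$ with $\xi\cdot\zeta\le-1/10$. If $y$ has depth at most $\rho$, also require $\xi_1\ge1/10$; in this case $\zeta_1\le o(1)$ by (5).

These directions have measure at least $c$, and their geodesics of length $\rho$ stay in $\Omega$. By convexity of distance, the point at distance $\ell$ on such a geodesic is at least $\ell+\psi/10$ from $x$. Hence $g(x,y)\ge cp_*\min(1,\psi/\rho)$, a bound that also holds for $\psi>2\rho$. So $\mu(\mathrm{Tw}_t(x))\le Cp_*(t/p_*)^d$ for small $t/p_*$, which suffices since $d\ge2$. $\square$

Integrating part (ii) against an exponential gives
$$n\int_{\mathrm{Tw}_{\delta p_*}(x)}e^{-ng(x,y)/2}\,d\mu(y)\le2\eta\qquad(x\in G).\tag{10}$$

We measure the expansion of a compact set $A$ by
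$$\Phi(A)=\frac1{p_*}\int_A\min\Big(1,\frac{\mu(B(y)\setminus A)}{p_*}\Big)d\mu(y).$$
The truncation limits the contribution of hubs.

**Lemma A.4.** *Let $d\to\infty$. For large $n$, every compact $A$ with $\mu(A)=tp_*\le3/4$ and $t\ge1$ has $\Phi(A)\ge t^{0.95}/5$.*

*Proof.* It suffices to consider an arbitrary sequence of such sets and pass to subsequences.

*Case $t\le\exp(d^{2/3})$.* The integrand is at least $1-\mu(B(y)\cap A)/p_*$. With $m=\mu(A)$, (7) gives
$$\Phi(A)\ge t\Big(1-\frac2m\int_0^mw\Big).$$
If $m\to0$, the bracket tends to one by Lemma A.1(iii). If $m$ is bounded below, then $\log(1/p_*)=o(d)$ and $\varphi\to\pi/2$. By Lemma A.1(ii), the bracket is then $1-m+o(1)\ge1/5$.

*Case $t>\exp(d^{2/3})$.* We adapt the conductance argument of Lovász and Simonovits (1993). Let $\mu_y$ be the uniform law on $B(y)$, and put $K=e^{4\sqrt d}$. We first show that
$$\mu_y\{z:p(z)>Kp(y)\}\le1/4.\tag{11}$$
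By (2), any such $z$ has $\theta_z<\theta_y-h$, where $h=4\rho/\sqrt d$. Then $\cos\theta_z-\cos\theta_y\ge\frac h2\sin\theta_y$. By (5), this requires $\xi_1\ge a+2/\sqrt d$ with $a=\cot\theta_y\tan(\ell/2)\ge0$, whereas $\xi_1\ge a$ already ensures $z\in\Omega$. The density of $\xi_1$ gives $H(a+b)\le e^{-(d-3)b^2/2}H(a)$ for $a,b\ge0$. This proves (11).

Let $A_1=\{y\in A:\mu_y(A)\ge0.6\}$. Then $\mu(A\setminus A_1)\le2.5\,p_*\Phi(A)$, so we may assume $\mu(A_1)\ge\mu(A)/2$. Let $A_2$ consist of the points of $\Omega$ within $\psi=\rho/(20d)$ of $A_1$.

By (2), the laws $\mu_y$ and $\mu_{y'}$ differ by at most $0.1$ in total variation when $\operatorname{dist}(y,y')\le\psi$. So $\mu_y(A)\ge1/2$ on $A_2$, and (11) yields
$$p_*\Phi(A)\ge\int_{A_2\setminus A}\int_{A\cap B(y)}\frac{d\mu(z)}{p(z)}\,d\mu(y)\ge\frac{\mu(A_2\setminus A)}{4K}.$$
Thus $\mu(A_2)-\mu(A_1)\le7Kp_*\Phi(A)$.

On the other hand, apply Brunn–Minkowski to $A_1$ and $\Omega$ with $\tau=\psi/(2\theta)$. Using (4),
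$$\mu(A_2)-\mu(A_1)\ge d\tau\big(1-\mu(A_1)^{1/d}\big)\mu(A_1)^{1-1/d}\ge\frac cd\,p_*t^{1-1/d}.$$
Since $dK=t^{o(1)}$, the lemma follows. $\square$

### A.5 Components of a Poisson Sample

Given a point process, let $A^+$ be the smallest superset of $A$ that contains $B(y)$ for each process point $y$ lying in it.

**Lemma A.5.** *Suppose $\Phi(A')\ge q$ for all compact $A'\supset A$ with $\mu(A'\setminus A)\le ap_*$. For a Poisson process of intensity $\tau n\mu$,*
$$\mathbb P\big(\mu(A^+\setminus A)\le ap_*\big)\le e^{a-\tau\Lambda q/2}.$$

*Proof.* Reveal the points at independent uniform times in $[0,\tau]$, starting from the set $A$. When a point $y$ arrives in the current set $A'$, increase a counter $Y$ by $\min(1,\mu(B(y)\setminus A')/p_*)$ and add $B(y)$ to $A'$. Stop once the added mass exceeds $ap_*$.

Since $1-e^{-z}\ge z/2$ on $[0,1]$, the stopped process $\exp(-Y_s+\Lambda qs/2)$ is a supermartingale. On the event in question we never stop, and $Y_\tau\le a$. Apply Markov's inequality. $\square$

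Let $\mathcal P$ be a Poisson process of intensity $n\mu$. A component is *nontrivial* if it has an edge. Its *neighborhood* is the union of $B(x)$ over its vertices.

**Lemma A.6.** *W.h.p. the following holds. If $d\to\infty$, every nontrivial component of $\mathcal P$ has a neighborhood of mass at least $\Lambda^{10}p_*$. If $d$ is constant, there is at most one nontrivial component.*

*Proof.* Fix $\eta\in(0,1/2)$ and take $\delta$ from Lemma A.3. Call a nontrivial component *tight* if its outermost vertex $x$ lies in $G$ and the component lies in $\mathrm{Tw}_{\delta p_*}(x)$.

In a tight component, let $y\ne x$ maximize $g=g(x,y)$. Then $(B(x)\cup B(y))\setminus\mathrm{Tw}_g(x)$ contains no sample, and its mass is at least $p(x)+g/2$. By the Mecke formula and (10), the expected number of tight components is at most $2\eta I$. As $\eta$ is arbitrary, it suffices to handle the other components.

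*Growing dimension.* We first show that every fixed compact $U$ with $\mu(U)\ge Tp_*$ satisfies
$$\mathbb P\big(\mu(U^+)<\Lambda^{10}p_*\big)\le n^{-3}.\tag{12}$$
For $t_k=2^kT\le\Lambda^{10}$, put $\tau_k=10(t_k+4\Lambda)/(\Lambda t_k^{0.95})$. These numbers sum to less than one for large $n$. Split off independent layers of $\mathcal P$ with intensities $\tau_kn\mu$. By Lemmas A.4 and A.5, layer $k$ takes the mass from at least $t_kp_*$ to at least $2t_kp_*$, except with probability $e^{-4\Lambda}$. Since $\Lambda\sim\log n$, (12) follows.

We now encode a component $\mathcal K$ by a short list, in the spirit of Kleitman and Winston (1982). Start with its outermost vertex $x_1$, and let $U$ always denote the union of $B(x)$ over the listed vertices. Listed vertices lie in $D(U)$. While $\mathcal K\not\subset D(U)$, there is an edge $yy'$ of $\mathcal K$ with $y\in D(U)$ and $y'\notin D(U)$. Append $y$ if it is new, and then $y'$. Stop immediately if $\mu(U)\ge Tp_*$.

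Each full round adds mass at least $p_*/2$, so the list has length at most $4T+1$. Each new entry lies in the set $U\cup D(U)$ determined by earlier entries, which has mass at most $(T+1)p_*$. In the Mecke formula, all entries after $x_1$ therefore contribute a factor $\Lambda^{O(1)}$. There are three outcomes.

1. We stop with $\mu(U)\ge Tp_*$. The neighborhood of $\mathcal K$ contains $U^+$. By (12), the expected number of such lists with $\mu(U^+)<\Lambda^{10}p_*$ is at most $n^{-2}\Lambda^{O(1)}$.
2. We stop with $\mu(U)<Tp_*$ after at least one round. Then $U\setminus D(U)$ contains no sample and has mass at least $p(x_1)+p_*/3$. The expected number of such lists is at most $I\Lambda^{O(1)}e^{-\Lambda/3}$.
3. We stop with $\mu(U)<Tp_*$ and only $x_1$ listed. If $\mathcal K$ is nontrivial, then it is tight or $x_1\in Z$. In the latter case $B(x_1)\setminus D(B(x_1))$ contains no sample, so the expected count is at most $n\mu(Z)e^{-\Lambda/2}$.

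All three bounds tend to zero.

*Constant dimension.* Here we follow Penrose's scheme. We have $G=\Omega$. By (2), a nontrivial component of diameter at most $\delta'\rho$ is tight if $\delta'$ is small enough.

Next consider diameters in $[\delta'\rho,R\rho]$, for a fixed $R$. For a small $\gamma<\delta'$, take a maximal $\gamma\rho$-separated subset of the component that contains a diametral pair. Its size is bounded. Let $U$ and $D_0$ be the unions, within $\Omega$, of the balls of radii $\rho$ and $\gamma\rho$ around its points. Then $U\setminus D_0$ contains no sample.

After rescaling by $1/\rho$, the domain converges along subsequences to $\mathbb R^d$ or a half-space. In $\mathbb R^d$, let $v$ be the volume of the unit ball. The Euclidean Brunn–Minkowski inequality and the diametral pair give, respectively,
$$|U\setminus D_0|\ge(1-\gamma)^dv+c|D_0|^{1/d},\qquad|U\setminus D_0|\ge(1+c\delta')v-|D_0|.$$
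For small $\gamma$, one of these is at least $(1+2b)v$, where $b=b(\delta',d)>0$. In a half-space, adding the mirror images of the centers doubles both volumes, so half of this bound holds.

Thus $\mu(U\setminus D_0)\ge(1+b)p_*$ for large $n$. The bound doubles if the first chosen point has depth greater than $(R+1)\rho$. By Lemma A.2, the expected number of these components is at most
$$\Lambda^{O(1)}\big(n^{1-1/d}e^{-(1+b)\Lambda}+ne^{-2(1+b)\Lambda}\big)\to0.$$

Finally, suppose that two components $\mathcal K,\mathcal K'$ have diameter greater than $R\rho$. Their closed $\rho/2$-neighborhoods in $\Omega$ are connected and disjoint. Remove the first, and let $\Sigma$ be the relative boundary of the remaining connected region that contains $\mathcal K'$. Since $\Omega$ is a topological ball, it is unicoherent, so $\Sigma$ is connected.

Every point of $\Sigma$ is at distance exactly $\rho/2$ from $\mathcal K$, so the open ball of that radius around it contains no sample. Moreover, $\Sigma$ is not contained in a ball of radius $R\rho/4$. The complement of such a ball in $\Omega$ is connected and meets both components.

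Hence there are at least $R/8$ disjoint empty balls of radius $\rho/2$, with centers within $R\rho$ of each other. Move their centers to a fixed maximal $\rho/4$-separated set and halve their radii. The resulting balls are still empty and disjoint, and each has mass at least $4^{-d}p_*$ by (2). A union bound gives probability $O_R(n)\exp(-4^{-d}R\Lambda/8)$, which tends to zero for large $R$. $\square$

**Lemma A.7.** *The number of isolated vertices of $\mathcal P$ converges in law to $\operatorname{Poi}(\lambda)$. W.h.p., no isolated vertex $x$ has as its nearest neighbor an isolated vertex $y$ with $\theta_y\le\theta_x$.*

*Proof.* The expected number of isolated vertices outside $G$ is at most $ne^{-T\Lambda}+n\mu(Z)e^{-\Lambda}=o(1)$. Apply Poisson approximation to those in $G$, coupling by deleting the points in $B(x)$. With $J(x,y)=\mu(B(x)\cap B(y))$, the error is at most
$$IT\Lambda e^{-\Lambda}+2n^2\iint_{x,y\in G,\ \theta_y\le\theta_x}e^{-np(x)-ng(x,y)}\min(1,nJ)\,d\mu\,d\mu.$$
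By (10), pairs with $g\le\delta p_*$ contribute at most $4\eta I$. If $d\to\infty$, then by (8) the other pairs contribute at most
$$2n^3e^{-3\Lambda/2}\int p^2d\mu\le n^{-1/2+o(1)}.$$
If $d$ is constant, $J$ vanishes beyond distance $2\rho$, and they contribute at most $CI\Lambda e^{-\delta\Lambda}$. Letting $\eta\to0$ proves the first claim.

For the second, w.h.p. every vertex has its nearest neighbor in the ball around it of mass $3(\log n)/n$. Split the pairs at $g=\delta p_*$ again. The expected number of offending pairs with $x\in G$ and $y$ in this ball is at most $I(2\eta+3e^{-\delta\Lambda}\log n)$. $\square$

### A.6 Proof of Theorem 4.2

Fix $\lambda>0$ and choose $\rho$ with $I_N(\rho)=\lambda$. Put $\epsilon=(\log N)^{-2}$ and $n=(1-2\epsilon)N$. Monotonicity and Jensen's inequality give
$$(1-2\epsilon)\lambda\le I_n(\rho)\le N^{2\epsilon}\lambda^{1-2\epsilon},$$
so the preceding lemmas apply.

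From one i.i.d. sequence, take first a Poisson sample $\mathcal P$ of mean size $n$ and then a Poisson reserve of mean size $\epsilon N$. W.h.p. both lie among the first $N$ points, and at most $3\epsilon N$ of those points are outside $\mathcal P$.

**The additional points do not change the isolated set.** Let $Q$ consist of the locations adjacent either to no vertex of $\mathcal P$ or to an isolated vertex of $\mathcal P$. Splitting at $p=4p_*$ gives
$$\mathbb E\mu(Q)\le\frac{I_n}n+n\int pe^{-np}d\mu=O(p_*).$$
So $\mu(Q)\le\sqrt\Lambda\,p_*$ w.h.p. Since $\epsilon N\sqrt\Lambda\,p_*\to0$, w.h.p. no additional point lies in $Q$. Each one then attaches to a nontrivial component of $\mathcal P$, and the isolated vertices stay the same.

**The nontrivial components merge.** For constant $d$ this is Lemma A.6. For $d\to\infty$ we use sprinkling (Ajtai et al., 1982). Run $\lceil2\log N\rceil$ rounds, each using two fresh layers of the reserve with intensity $\Lambda^{-4}n\mu$. Their total mean size is less than $\epsilon N$.

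A *cluster* is a maximal group of nontrivial components of $\mathcal P$ joined so far. For a given cluster, let $U$ be its neighborhood and $V$ the union of the neighborhoods of the others. Then $\mu(U)\ge\Lambda^{10}p_*$ and $\Omega\setminus(U\cup V)\subset Q$.

Suppose $\mu(U)\le2/3$. Apply Lemma A.5 to the first layer, with $a=\Lambda^6$ and $q=\Lambda^{9.5}/5$. Except with probability $e^{-\Lambda^6}$, it gives $\mu(U^+\cap V)\ge\Lambda^6p_*/2$. The second layer then has a point in $U^+\cap V$, except with probability $e^{-\Lambda^3/2}$. This point joins the cluster to another one.

If two clusters have neighborhoods of mass greater than $2/3$, these overlap in mass at least $1/3$, and the second layer joins them in the same way. A union bound over clusters and rounds shows that w.h.p., in every round, all but at most one cluster merges. The number of clusters minus one is at least halved each time, so a single cluster remains.

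**Conclusion.** W.h.p. the graph on $N$ samples consists of one nontrivial component and the isolated vertices of $\mathcal P$. By Lemma A.7, $\mathbb P(\rho_{\rm con}\le\rho)\to e^{-\lambda}$. Since $I_N$ is continuous and strictly decreasing on $[0,2\theta]$, this proves (b).

Suppose there is an isolated vertex at $\rho$, so that $\rho_{\rm iso}>\rho$. If the graph at $\rho_{\rm iso}$ is disconnected, it has a nontrivial component made only of vertices that were isolated at $\rho$. The outermost vertex of that component has its nearest neighbor in the component. Lemma A.7 excludes this w.h.p. Hence $\limsup\mathbb P(\rho_{\rm con}\ne\rho_{\rm iso})\le e^{-\lambda}$, and letting $\lambda\to\infty$ proves (a).

For each fixed $\lambda$, Lemma A.2 gives $p_*=N^{-1+o(1)}$, so $p_*^{2/d}-N^{-2/d}\to0$. Lemmas A.1 and A.2 then give $N\bar p(\rho)=(\kappa(N,d)+o(1))\log N$. By (b), $\rho_{\rm con}$ lies between two such radii with probability arbitrarily close to one. This proves (c). $\square$

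### A.7 Proofs of the Corollaries

*Corollary 4.3.* Theorem 4.1 forces $N\bar p\ge(1-o(1))\log N$. For $N'=\lceil(\kappa(N,d)+\varepsilon)N\rceil$ we have $\log N'\sim\log N$ and $\kappa(N',d)-\kappa(N,d)\to0$. So $N'\bar p\ge(\kappa(N',d)+\varepsilon/2)\log N'$ for large $N$, and Theorem 4.2(c) applies. $\square$

*Corollary 5.1.* By Theorem 4.2(c), $p_*\asymp(\log N)/N$ at $\rho_{\rm con}$ w.h.p. Apply Lemma A.1(i) and the identity $\sin^2r/\sin^2\theta=(1-\cos\varphi)/2$. $\square$

*Corollary 5.2.* Connectivity follows from Theorem 4.2(c), since $\kappa<2$. A view is shared only if another sample lies within $r$ of it. By (3) and Lemma A.1(i), the expected shared fraction is at most
$$N\Big(\frac{\sin r}{\sin\theta}\Big)^d=N\Big(\frac{\sin\varphi}{2\cos(\varphi/2)}\Big)^d\le2^{-d/2+o(d)}\log N.$$
Since $\log N=e^{o(d)}$, Markov's inequality completes the proof. $\square$
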